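\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{questionbox}{colback=blue!4,colframe=blue!50!black,boxrule=0.6pt}
\newcommand{\C}{\mathbb C}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
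\newcommand{\kb}[2]{\lvert #1\rangle\langle #2\rvert}
\newcommand{\cpsi}{\overline{\psi}}

\title{Circles, Polynomial Filters, and the\\ Exact Limits of Finite-Memory Quantum Uncoupled Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a conjugation game, Bob has a dominant pure quantum strategy, the target, and Alice must learn to play its transpose from physical copies. Vlatakis-Gkaragkounis and Xiong proved that every autonomous learner with finite memory fails on at least one qubit target. We determine exactly which families of targets can be learned. First, in every dimension, a family is learnable with finite memory if and only if conjugation is computed on it by a finite priority list of complex polynomial maps. The same holds for any pure best-response map. Second, a family of qubit targets is learnable if and only if all but finitely many of its members lie on one circle of the Bloch sphere. A register of dimension $D$ that receives $b$ copies per round learns at most $20bD^3$ targets off that circle. Hence $L$ targets in general position need $\Theta(\log L)$ memory, even if the memory is quantum. Finally, we answer the question of approximate convergence left open in that work. For every $\varepsilon>0$ and every dimension, one classical bit of memory suffices to reach an $\varepsilon$-equilibrium for all pure targets at once, whereas memoryless rules have a constant error.
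\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A learning rule is \emph{uncoupled} if it makes no use of the other players' payoffs. Hart and Mas-Colell showed that this restriction can prevent convergence to Nash equilibrium~\cite{HM03}, and that randomness and a little memory can restore it~\cite{HM06}. When strategies are quantum states, a player has a further problem: she may be physically unable to form her best response from the systems she receives.

\paragraph{Conjugation games.}
Vlatakis-Gkaragkounis and Xiong~\cite{VX} isolated this problem in a simple class of games. Bob's dominant strategy is a pure state $\psi$, the \emph{target}, and Alice's best response is the complex conjugate $\cpsi$. Alice does not know the target. In each round she applies one fixed channel to her register and to fresh copies of Bob's strategy. They proved that four qubit targets defeat every memoryless rule receiving one copy per round, and that $O(\log L)$ classical bits suffice for any $L$ targets. Their finite-memory barrier~\cite[Theorem~6.1]{VX} says that every rule with a finite-dimensional register fails on \emph{some} pure qubit target.

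\paragraph{Between finite families and the whole sphere.}
The barrier is proved by finding, with Baire's theorem, an open patch on which the learner converges faster than the universal-NOT bound~\cite{BHW} allows. This argument does not apply to a curve of targets or to a countable family, and it gives no memory lower bound for a finite family. It also concerns exact convergence only. The approximate case is posed in~\cite{VX} as an open problem.

\begin{questionbox}
\textbf{Question:} Which families of targets can be learned exactly with finite memory? How much memory is needed to learn \emph{all} targets up to an error $\varepsilon$?
\end{questionbox}

\subsection{Our contributions}

We answer both questions in the model of~\cite{VX}. Table~\ref{tab:summary} compares the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.5cm}>{\raggedright\arraybackslash}p{3.7cm}>{\raggedright\arraybackslash}p{4.7cm}>{\raggedright\arraybackslash}p{2.7cm}@{}}
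\toprule
Problem & Shown in~\cite{VX} & This paper & Result\\
\midrule
Exact learning in $\C^d$ & finite sets and real targets are learnable & learnable iff given by a polynomial list; dimension at most $d-1$ & Theorems~\ref{thm:list} and~\ref{thm:dimension}\\
\addlinespace
Exact learning of qubits & the whole sphere is not learnable & learnable iff inside a circle plus a finite set & Theorem~\ref{thm:circle}\\
\addlinespace
$L$ qubit targets in general position & $O(\log L)$ bits suffice & $\Omega(\log L)$ qubits are needed & Corollary~\ref{cor:memory}\\
\addlinespace
All targets, error $\varepsilon$ & open & one classical bit suffices, and is needed for small $\varepsilon$ & Theorems~\ref{thm:bit} and~\ref{thm:nobit}\\
\bottomrule
\end{tabular}
\caption{Results for autonomous rules that receive a fixed number of copies per round.}
\label{tab:summary}
\end{table}

\paragraph{Finite memory computes exactly the polynomial lists.}
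A homogeneous polynomial map $g$ can be applied to an unknown state by a filter, which consumes several copies of $\psi$ and, when it succeeds, outputs $g(\psi)$. A learner can try finitely many filters, ranked by priority, and keep the output of the best one that has ever succeeded. Theorem~\ref{thm:list} says that every pure limit of a finite-memory learner can be obtained in this way. The proof uses no convergence rates. It rests on the fact that the \emph{support} of a limiting state is controlled by the invariant subspaces of the Kraus operators, and these operators are polynomials in $\psi$ that do not involve $\cpsi$.

\paragraph{On the Bloch sphere, one circle is the limit.}
For qubits, the equation $g(\psi)\propto\cpsi$ has only finitely many solutions off a single circle. This gives a geometric classification of the learnable families (Theorem~\ref{thm:circle}). Where~\cite{VX} finds one target on which a learner fails, we find that it fails on all targets except for a circle and $20bD^3$ further points. Thus an explicit countable family defeats every finite memory, and the logarithmic memory of the guess-and-test rule of~\cite{VX} has the optimal order.

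\paragraph{One classical bit removes the barrier for approximate equilibria.}
One might expect the memory needed for error $\varepsilon$ to grow as $\varepsilon\to0$. It does not: Alice's strategy register and one classical bit suffice for every $\varepsilon$ and every $d$ (Theorem~\ref{thm:bit}). Without the bit, the error stays above a constant (Theorem~\ref{thm:nobit}). We prove no efficient time bound for the one-bit rule. With one \emph{qubit} of memory, $O_d(\varepsilon^{-1}\log\varepsilon^{-1})$ rounds suffice (Theorem~\ref{thm:fast}).

\subsection{Further related work and organization}

\paragraph{Further related work.}
Polynomial filters are known from quantum-to-quantum Bernoulli factories, where postselected circuits on finitely many copies realize exactly the rational functions of a qubit amplitude~\cite{JZS,Hoch}. Probabilistic exact NOT and conjugation on restricted sets of states were studied in~\cite{YGY}. Finite automata that halt also give rise to rational functions, both classically~\cite{MP} and in quantum repeat-until-success protocols~\cite{GFK}. Our learners need not halt or announce success. Moreover, the usual resolvent formula makes their limits rational in $\psi$ and $\cpsi$ jointly, which is no obstacle to conjugation. The point of Theorem~\ref{thm:list} is to eliminate $\cpsi$.

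The long-run behavior of quantum automata fed with classical coin flips was studied by Aaronson and Drucker~\cite{AD} and by Kindler and O'Donnell~\cite{KO}. Like the latter, we use the relation between stationary states and invariant subspaces; see~\cite{CP} for the general theory. Our elimination step is a version of the subresultant construction~\cite{Collins}. The special role of circles goes back to Davis's theorem on rational Schwarz functions~\cite{Davis}, and our count uses a theorem of Khavinson and Neumann~\cite{KN}.

The approximate rules use weak interactions with fresh copies, as in density matrix exponentiation~\cite{LMR} and its extension to maps such as the transpose~\cite{Wei}. They also draw on amplification by postselection~\cite{AAV}, on rare transitions in finite-memory testing~\cite{HC}, and on dissipative state preparation~\cite{VWC}. That small rotations can give a fixed quantum memory unlimited sensitivity was observed in~\cite{AD}.

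\paragraph{Organization.}
Section~\ref{sec:prelim} gives the model, and Section~\ref{sec:warmup} treats a single circle. Section~\ref{sec:list} proves the general characterization, and Section~\ref{sec:geometry} applies it to conjugation. Section~\ref{sec:approx} concerns approximate equilibria. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

All spaces are finite dimensional and $d\ge2$. We write $P_\psi=\kb\psi\psi$, and $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms. A target is a pure state on $\C^d$, represented by a unit vector $\psi$. A \emph{polynomial in $\psi$} is a complex polynomial in its coordinates, with no conjugates. The zero polynomial counts as homogeneous of every degree.

\paragraph{Conjugation games.}
The game $G_\psi$ has payoff observables $R_A=\sum_{a,c}\kb ac\otimes\kb ac$ and $R_B=I\otimes P_\psi$. At the profile $(\rho,\sigma)$, Alice earns $\Tr[\rho\sigma^\top]$ and Bob earns $\Tr[P_\psi\sigma]$. Thus $P_\psi$ is strictly dominant for Bob, and $(P_{\cpsi},P_\psi)$ is the only Nash equilibrium~\cite[Lemma~2.2]{VX}.

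\begin{definition}[Learners, following {\cite[Section~6.1]{VX}}]
A \emph{learner} consists of a register $H$ of dimension $D$, an integer $b\ge1$, an update channel $\mathcal A:\Lin(H\otimes(\C^d)^{\otimes b})\to\Lin(H)$, a readout channel $R:\Lin(H)\to\Lin(\C^d)$, and an initial state $\Psi_0$. Against the target $\psi$, its one-round map, strategy, and error are
\[
F_\psi(X)=\mathcal A(X\otimes P_\psi^{\otimes b}),\qquad
\Sigma_t(\psi)=R(F_\psi^t(\Psi_0)),\qquad
f_t(\psi)=1-\Tr[P_{\cpsi}\Sigma_t(\psi)].
\]
It \emph{learns} $\psi$ if $f_t(\psi)\to0$. A set of targets is \emph{learnable} if one learner learns all its members. The learner \emph{has memory $M$} if $H=\C^d\otimes M$ and $R=\Tr_M$, and it is \emph{memoryless} if $\dim M=1$.
\end{definition}

The error $f_t(\psi)$ is exactly what Alice could gain by deviating. So $(\Sigma_t(\psi),P_\psi)$ is an $\varepsilon$-equilibrium if and only if $f_t(\psi)\le\varepsilon$.

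\paragraph{Kraus operators and stationary states.}
Let $K_i$ and $R_a$ be Kraus operators of $\mathcal A$ and $R$. Put $K_i(\psi)x=K_i(x\otimes\psi^{\otimes b})$, so that
\[
F_\psi(X)=\sum_iK_i(\psi)XK_i(\psi)^\dagger .
\]
For a word $w=i_1\cdots i_n$, the product $K_w(\psi)=K_{i_1}(\psi)\cdots K_{i_n}(\psi)$ is a homogeneous matrix polynomial in $\psi$ of degree $b|w|$. The empty word gives the identity. A subspace is \emph{invariant} if every $K_i(\psi)$ maps it into itself. For any state $\omega$, each limit point $\pi$ of the averages $\frac1n\sum_{t<n}F_\psi^t(\omega)$ is \emph{stationary}, that is, $F_\psi(\pi)=\pi$. Hence every nonzero invariant subspace contains the support of a stationary state.

\paragraph{Polynomial filters.}
A homogeneous polynomial map $g:\C^d\to\C^d$ of degree $n$ has the form $g(\psi)=G\psi^{\otimes n}$ with $G$ linear. After rescaling, $\|G\|\le1$, so $G$ is the Kraus operator of one outcome of a measurement on $n$ copies. We call this measurement the \emph{filter for $g$}. It succeeds with probability $\|g(\psi)\|^2$, and it then outputs the pure state along $g(\psi)$.

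\section{Warm-Up: A Circle Needs No Memory}\label{sec:warmup}

A \emph{circle} is the intersection of the Bloch sphere with a plane that meets the open Bloch ball. Equivalently, it is the set of targets with $\bra\psi B\ket\psi=0$, for a Hermitian $2\times2$ matrix $B$ with $\det B<0$. The real targets form a circle, and Alice learns them by taking over Bob's copy~\cite[Remark~2.4]{VX}. A filter extends this to any circle.

\begin{lemma}[Circles and linear filters]\label{lem:circle}
Let $d=2$.
\begin{enumerate}
\item For every circle $C$ there is an invertible matrix $G$ such that $G\psi\in\C\cpsi$ if and only if $\psi\in C$.
\item For every nonzero matrix $G$, the targets with $G\psi\in\C\cpsi$ lie on a circle.
\item Every circle is learned by a memoryless learner with $b=1$, from every initial state.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J(x_1,x_2)=(x_2,-x_1)$. For every matrix $B$ we have $\det(JB\psi,\cpsi)=\bra\psi B\ket\psi$. Part~1 follows with $G=JB$. For part~2, put $B=J^{-1}G$. Its Hermitian or anti-Hermitian part is nonzero, so $\bra\psi B\ket\psi=0$ imposes a nontrivial real affine equation on the Bloch vector.

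For part~3, Alice applies the filter for $\psi\mapsto G\psi$ to each copy. On success she overwrites her strategy with the output, and on failure she keeps her strategy. Then $f_t(\psi)\le(1-\|G\psi\|^2)^t\to0$ for $\psi\in C$.
\end{proof}

\section{A Characterization of Finite Quantum Memory}\label{sec:list}

\subsection{Overview and main ideas}

Nothing in this section is specific to conjugation. Let $S$ be any set of targets, and let $\beta$ assign a unit vector $\beta(\psi)\in\C^d$ to each $\psi\in S$. We assume no regularity of $S$ or $\beta$. This covers every payoff observable for which Alice's best responses to $S$ are unique, because a unique best response is pure.

\begin{definition}[Polynomial list]
A \emph{polynomial list for $\beta$ on $S$} is a finite sequence $g_1,\dots,g_m$ of homogeneous polynomial maps $\C^d\to\C^d$ with the following property. For each $\psi\in S$, the vectors $g_1(\psi),\dots,g_m(\psi)$ are not all zero, and the first nonzero one is a multiple of $\beta(\psi)$.
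\end{definition}

\begin{theorem}[Characterization]\label{thm:list}
The following are equivalent.
\begin{enumerate}
\item Some learner satisfies $\Sigma_t(\psi)\to P_{\beta(\psi)}$ for all $\psi\in S$.
\item There is a polynomial list for $\beta$ on $S$.
\item Some learner with $b=1$, a finite memory $M$, and a fixed initial memory state satisfies $\Sigma_t(\psi)\to P_{\beta(\psi)}$ for all $\psi\in S$ and all initial strategies.
\end{enumerate}
\end{theorem}

The main implication is from 1 to 2, and it has three parts. We first show that a linear functional annihilates $\beta(\psi)$ exactly when a certain matrix of polynomials in $\psi$ loses rank. Each affine coordinate of $\beta(\psi)$ is therefore the only common root of the minors of a matrix pencil. We then express such a root as a ratio of two determinants. This formula may degenerate on part of $S$, so we repeat the argument on that part, and Hilbert's basis theorem ends the repetition.

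\subsection{Pure limits are detected by a loss of rank}

Define the \emph{reachable subspace}
\[
W(\psi)=\operatorname{span}\{K_w(\psi)\xi:\ |w|<D,\ \xi\in\supp\Psi_0\}
=\supp\sum_{s<D}F_\psi^s(\Psi_0).
\]
For a linear functional $\ell$ on $\C^d$, viewed as a row vector, let
\[
U_\ell(\psi)=\{x\in W(\psi):\ \ell R_aK_w(\psi)x=0\text{ for all $a$ and all }|w|<D\}.
\]
Both spaces are invariant. Indeed, the span of the vectors $K_w(\psi)\xi$ with $|w|\le n$ increases with $n$, and it is constant from the first step at which it fails to increase. It is therefore constant from $n=D-1$ on. The same holds for the span of the functionals $\ell R_aK_w(\psi)$. So in both definitions we may allow words of all lengths, and invariance follows.

\begin{lemma}[Rank criterion]\label{lem:rank}
Suppose that $\Sigma_t(\psi)\to P_\phi$ for a unit vector $\phi$. Then $U_\ell(\psi)\ne0$ if and only if $\ell\phi=0$.
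\end{lemma}

\begin{proof}
Let $\pi$ be any stationary state supported in $W(\psi)$. Then $c\pi\preceq\sum_{s<D}F_\psi^s(\Psi_0)$ for some $c>0$. Applying $R\circ F_\psi^t$ gives
\[
cR(\pi)\preceq\sum_{s<D}\Sigma_{t+s}(\psi)\longrightarrow DP_\phi .
\]
Hence $R(\pi)=P_\phi$. By stationarity, for every $n\ge0$,
\begin{equation}\label{eq:rank}
|\ell\phi|^2=\ell\,R(F_\psi^n(\pi))\,\ell^\dagger
=\sum_a\sum_{|w|=n}\bigl\|\ell R_aK_w(\psi)\pi^{1/2}\bigr\|^2 .
\end{equation}
If $U_\ell(\psi)\ne0$, choose $\pi$ supported in this invariant subspace. The right side of~\eqref{eq:rank} vanishes, so $\ell\phi=0$. Conversely, if $\ell\phi=0$, choose any stationary $\pi$ supported in $W(\psi)$. Then~\eqref{eq:rank} gives $\supp\pi\subseteq U_\ell(\psi)$.
\end{proof}

\subsection{From a unique root to a polynomial formula}

We write $[y^k]h$ for the coefficient of $y^k$ in $h$.

\begin{lemma}[A unique common root]\label{lem:root}
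Let $m_i(\psi,y)$ be finitely many polynomials, each of degree at most $r$ in $y$ and homogeneous in $\psi$ of degree at most $\Delta$. Let $Y$ be a nonempty set of targets. Suppose that, for each $\psi\in Y$, the polynomials $m_i(\psi,\cdot)$ have exactly one common root $y(\psi)\in\C$, and one of them has degree $r$. Then there are homogeneous polynomials $p,q$ in $\psi$, of a common degree at most $2r\Delta$, such that
\begin{enumerate}
\item $p(\psi)=y(\psi)q(\psi)$ on $Y$, and $q$ is nonzero somewhere on $Y$;
\item $p(\psi)=q(\psi)=0$ at every $\psi$ where all the coefficients $[y^r]m_i$ vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\psi\in Y$, the greatest common divisor of the $m_i(\psi,\cdot)$ is $(y-y(\psi))^{e(\psi)}$ with $1\le e(\psi)\le r$. Choose $\psi^*\in Y$ at which $e=e(\psi^*)$ is smallest.

\smallskip\noindent\textbf{Step 1: a basis at $\psi^*$.}
At $\psi^*$, the polynomials $y^jm_i$ with $0\le j\le r$ span the space $V$ of multiples of the gcd that have degree at most $2r$. To see this, say that $m_1$ has degree $r$, and write an element of $V$ as $\sum_ic_im_i$ by B\'ezout's identity. Reduce each $c_i$ with $i\ne1$ modulo $m_1$, and absorb the quotients into $c_1$. Then $\deg c_i<r$ for $i\ne1$, which forces $\deg c_1\le r$.

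The dimension of $V$ is $n=2r+1-e$, and $2\le n\le2r$. Choose $\varphi_1,\dots,\varphi_n$ among the polynomials $y^jm_i(\psi,y)$ so that they form a basis of $V$ at $\psi^*$.

\smallskip\noindent\textbf{Step 2: cancel the top coefficients.}
Let $h(\psi,y)$ be the determinant of the $n\times n$ matrix whose $k$-th row is
\[
\bigl([y^{2r}]\varphi_k,\ \dots,\ [y^{e+1}]\varphi_k,\ \varphi_k\bigr).
\]
Each row is homogeneous in $\psi$, so $h$ is homogeneous in $\psi$ of degree at most $2r\Delta$. For $e<j\le2r$, the coefficient $[y^j]h$ is a determinant with a repeated column. Hence $h$ has degree at most $e$ in $y$. Put $q=[y^e]h$ and $p=-\frac1e[y^{e-1}]h$. An element of $V$ is determined by its coefficients in degrees $e,\dots,2r$, so $q(\psi^*)\ne0$.

\smallskip\noindent\textbf{Step 3: read off the root.}
Let $\psi\in Y$. Expansion along the last column shows that $h(\psi,\cdot)$ is divisible by $(y-y(\psi))^{e(\psi)}$. Since $e(\psi)\ge e$, we get $h(\psi,y)=q(\psi)(y-y(\psi))^e$, which proves part~1. In the situation of part~2 the first column is zero, so $h(\psi,\cdot)=0$.
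\end{proof}

\begin{lemma}[One polynomial formula]\label{lem:formula}
Suppose that a learner satisfies $\Sigma_t(\psi)\to P_{\beta(\psi)}$ on a nonempty set $X$ of targets. Then there is a homogeneous polynomial map $g$ of degree at most $4(d-1)bD^3$ that is nonzero somewhere on $X$ and satisfies $g(\psi)\in\C\beta(\psi)$ for all $\psi\in X$.
\end{lemma}

\begin{proof}
\textbf{Step 1: regular targets.}
Choose $\psi^0\in X$ at which $r=\dim W(\psi^0)$ is largest. Choose words $u_j$ with $|u_j|<D$ and vectors $\xi_j\in\supp\Psi_0$ so that the vectors $x_j(\psi)=K_{u_j}(\psi)\xi_j$, $1\le j\le r$, are independent at $\psi^0$. Order the output coordinates so that $\beta_1(\psi^0)\ne0$. Call $\psi\in X$ \emph{regular} if the $x_j(\psi)$ are independent and $\beta_1(\psi)\ne0$. Whenever $\psi\in X$ and the $x_j(\psi)$ are independent, they form a basis of $W(\psi)$, by the choice of $r$.

\smallskip\noindent\textbf{Step 2: a pencil for each coordinate.}
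Let $M_\ell(\psi)$ be the matrix with entries $\ell R_aK_w(\psi)x_j(\psi)$, with rows indexed by the pairs $(a,w)$, $|w|<D$, and columns by $j$. If $\psi\in X$ and the $x_j(\psi)$ are independent, Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:pencil}
\operatorname{rank}M_\ell(\psi)<r\iff\ell\beta(\psi)=0 .
\end{equation}
Fix $c\in\{2,\dots,d\}$, take $\ell=\bra c-y\bra1$, and let $m_i(\psi,y)$ be the $r\times r$ minors of $M_\ell(\psi)$. An entry is homogeneous in $\psi$ of degree $b(|w|+|u_j|)$, so each minor is homogeneous of degree at most $\Delta=2bD^2$. The coefficients $[y^r]m_i$ are, up to sign, the minors of $M_{\bra1}(\psi)$.

At a regular target, \eqref{eq:pencil} shows that one of these coefficients is nonzero, and that the only common root of the minors is $\beta_c(\psi)/\beta_1(\psi)$. At any other target of $X$, all these coefficients vanish: either the columns are dependent, or $\beta_1(\psi)=0$ and~\eqref{eq:pencil} applies.

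\smallskip\noindent\textbf{Step 3: combine the coordinates.}
Let $Y_1$ be the set of regular targets. For $c=2,\dots,d$ in turn, apply Lemma~\ref{lem:root} to the $c$-th pencil and the set $Y_{c-1}$. This gives $p_c,q_c$ of degree at most $4bD^3$, and the set $Y_c=\{\psi\in Y_{c-1}:q_c(\psi)\ne0\}$ is nonempty. Let $g$ have first coordinate $\prod_{j=2}^dq_j$ and $c$-th coordinate $p_c\prod_{j\ne c}q_j$. On $Y_d$, the vector $g(\psi)$ is a nonzero multiple of $\beta(\psi)$. At each other target of $X$ we have $p_c=q_c=0$ for some $c$, and so $g(\psi)=0$.
\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Clearly 3 implies 1.

\smallskip\noindent\textbf{From 1 to 2.}
Put $X_1=S$. As long as $X_k$ is nonempty, let $g_k$ be given by Lemma~\ref{lem:formula} for $X_k$, and put $X_{k+1}=\{\psi\in X_k:g_k(\psi)=0\}$. The maps $g_1,\dots,g_{k-1}$ vanish on $X_k$ and $g_k$ does not. So the ideal generated by the coordinates of $g_1,\dots,g_k$ grows strictly with $k$. By Hilbert's basis theorem the process stops, and the maps obtained form a polynomial list.

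\smallskip\noindent\textbf{From 2 to 3.}
Let $n\ge1$ bound the degrees of $g_1,\dots,g_m$. Alice's memory holds a buffer for $n$ copies, a counter modulo $n$, and a label in $\{1,\dots,m+1\}$ that starts at $m+1$. Whenever the buffer is full, she draws $k$ uniformly from $\{1,\dots,m\}$ and applies the filter for $g_k$. If it succeeds and $k$ is smaller than her label, she makes its output her strategy and sets the label to $k$. In every case she then empties the buffer.

Fix $\psi\in S$, and let $k^*$ be the first index with $g_{k^*}(\psi)\ne0$. Earlier filters never succeed. In each block of $n$ rounds, filter $k^*$ is drawn and succeeds with probability $\|g_{k^*}(\psi)\|^2/m>0$. After its first success, Alice plays $P_{\beta(\psi)}$ forever.
\end{proof}

\section{The Learnable Families of Conjugation Games}\label{sec:geometry}

We now take $\beta(\psi)=\cpsi$.

\subsection{One circle and finitely many points}

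We use the theorem of Khavinson and Neumann~\cite{KN}: if $\varrho$ is a complex rational function of degree $k\ge2$, then $\varrho(z)=\overline z$ has at most $5k-5$ solutions $z\in\C$.

\begin{theorem}[Classification for qubits]\label{thm:circle}
Let $d=2$.
\begin{enumerate}
\item For every learner there is a circle outside of which it learns at most $20bD^3$ targets.
\item A set $S$ is learnable if and only if all but finitely many of its members lie on one circle.
\item Some pair of update and readout channels learns $S$ from \emph{every} initial state of the register if and only if $S$ is finite or lies on one circle.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.}
We may assume that the set $X$ of learned targets is nonempty. Lemma~\ref{lem:formula} gives a nonzero homogeneous map $g$ of degree $n\le4bD^3$ with $g(\psi)\in\C\cpsi$ on $X$. Write $g=h\widetilde g$, where $h$ is a scalar form and the coordinates of $\widetilde g$ are coprime forms of degree $k$. The form $h$ vanishes on at most $n-k$ targets. Every other target of $X$ satisfies $\widetilde g(\psi)\in\C\cpsi$.

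If $k=0$, this equation has one solution. If $k=1$, its solutions lie on a circle by Lemma~\ref{lem:circle}. If $k\ge2$, then for $\psi\propto(1,z)$ it reads $\varrho(z)=\overline z$, where $\varrho(z)=\widetilde g_2(1,z)/\widetilde g_1(1,z)$ has degree $k$. Counting also the target $(0,1)$, we obtain $|X|\le(n-k)+(5k-4)\le5n$. In each case at most $5n\le20bD^3$ learned targets lie off a circle.

\smallskip\noindent\textbf{Part 2.}
Necessity follows from part~1. Suppose that $S\subseteq C\cup\{\psi^1,\dots,\psi^L\}$ with distinct targets $\psi^j$, and let $G$ be the matrix of Lemma~\ref{lem:circle} for the circle $C$. Put
\[
g_0(\psi)=\Bigl(\prod_{j}\det(\psi^j,\psi)\Bigr)G\psi,\qquad
g_k(\psi)=\Bigl(\prod_{j\ne k}\det(\psi^j,\psi)\Bigr)\overline{\psi^k}\quad(1\le k\le L).
\]
At $\psi^k$, only $g_k$ is nonzero. At every other target of $S$, the vector $g_0(\psi)$ is a nonzero multiple of $\cpsi$. So $g_0,\dots,g_L$ is a polynomial list, and Theorem~\ref{thm:list} applies.

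\smallskip\noindent\textbf{Part 3.}
Circles are covered by Lemma~\ref{lem:circle}. Finite sets are covered by the guess-and-test rule, which converges from every initial state~\cite[Theorem~5.3]{VX}.

Conversely, suppose that an infinite set $S$ is learned from $\Psi_0=I/D$. Then $W(\psi)=H$ for all $\psi$. By part~1, some circle $C$, with matrix $G$, contains infinitely many members of $S$. Let $\ell_\psi=\det(G\psi,\cdot)$, and consider the matrix with rows $\ell_\psi R_aK_w(\psi)$, $|w|<D$. By Lemma~\ref{lem:rank}, its rank is less than $D$ on $S\cap C$. Its $D\times D$ minors are binary forms that vanish on infinitely many targets, so they vanish identically. Thus $U_{\ell_\psi}(\psi)\ne0$ for all $\psi$. For $\psi\in S$, Lemma~\ref{lem:rank} now gives $\det(G\psi,\cpsi)=0$, that is, $\psi\in C$.
\end{proof}

In particular, each circle is learnable without memory, but the union of two distinct circles is not learnable with any finite memory.

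\begin{corollary}[Memory for finite families]\label{cor:memory}
A learner for $L\ge4$ qubit targets, no four of them on a circle, has $D\ge\bigl((L-3)/(20b)\bigr)^{1/3}$. For fixed $b$, the number of memory qubits needed for such a family is $\Theta(\log L)$.
\end{corollary}

\begin{proof}
At least $L-3$ of the targets lie off any circle, so Theorem~\ref{thm:circle} gives the lower bound. The rule of~\cite[Theorem~5.3]{VX} uses $L$ classical labels.
\end{proof}

\begin{remark}[An explicit family]
Take $\psi^k\propto(1,k+ik^2)$ for $k=1,2,\dots$. In the coordinate $z$, circles of the sphere are circles and lines of the plane. A line meets the parabola $z=x+ix^2$ at most twice. A circle meets it at the roots of a quartic in $x$ with no cubic term, and four positive numbers cannot sum to zero. So no four of these targets lie on a circle. Every learner therefore fails on all but at most $20bD^3+3$ members of this one countable family.
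\end{remark}

\subsection{Higher dimensions and game dynamics}

The pure states on $\C^d$ form a manifold of real dimension $2(d-1)$. A learner can succeed on a set of at most half this dimension.

\begin{theorem}[Dimension bound]\label{thm:dimension}
Every learnable set of targets in $\C^d$ is covered by countably many smooth submanifolds of real dimension $d-1$. In particular, every learner fails on almost every target. The real targets show that the dimension $d-1$ is attained.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:list}, it suffices to cover the targets at which one homogeneous map $g$ is a nonzero multiple of $\cpsi$. Work in the chart $\psi\propto(1,z)$, $z\in\C^{d-1}$; the other standard charts are treated in the same way. At such a target the first coordinate of $g$ is nonzero. So the condition reads $\overline z=\Theta(z)$ nearby, with $\Theta$ holomorphic.

Let $N$ be the kernel of the real differential $v\mapsto\overline v-\Theta'(z)v$. If $v$ and $iv$ both lie in $N$, then $\overline v=\Theta'(z)v=-\overline v$. Thus $N\cap iN=0$, and the differential has real rank at least $d-1$. Choose $d-1$ real components of $\overline z-\Theta(z)$ with independent differentials. Locally, their zero set is a submanifold of dimension $d-1$ containing all solutions. Countably many such neighborhoods cover the solutions. Finally, the single map $g(\psi)=\psi$ is a polynomial list on the real targets.
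\end{proof}

\paragraph{Consequence for uncoupled game dynamics.}
As in~\cite{VX}, Bob's rule \emph{retains} his dominant strategy if he never leaves it once he plays it. Some such hypothesis is needed, because otherwise he can send Alice her answer~\cite[Remark~6.11]{VX}. The initial memory is part of a player's rule.

\begin{corollary}\label{cor:games}
Consider autonomous uncoupled dynamics in which Alice has finite memory and receives a fixed number of copies per round, and in which Bob retains his dominant strategy. Such dynamics can converge to equilibrium from every initial strategy profile in all games $G_\psi$, $\psi\in S$, if and only if conjugation has a polynomial list on $S$. For qubits, this holds if and only if $S$ is contained in the union of a circle and a finite set.
\end{corollary}

\begin{proof}
Alice's payoff is the same in all the games, so she uses one rule. If Bob starts at $P_\psi$ and Alice at a fixed strategy, then convergent dynamics give a learner for $S$. Conversely, let Bob prepare $P_\psi$ at every update. Alice uses the learner in part~3 of Theorem~\ref{thm:list}, with one extra flag that makes her discard the copy of Bob's initial strategy. Theorems~\ref{thm:list} and~\ref{thm:circle} now give both statements.
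\end{proof}

\section{One Bit Overcomes the Barrier for Approximate Equilibria}\label{sec:approx}

Throughout this section, $\phi=\cpsi$ and $\Pi=I-P_\phi$. The symbol $\Tr_2$ is the partial trace over the received copy.

\subsection{Overview and main ideas}

\begin{theorem}[One classical bit suffices]\label{thm:bit}
For every $d\ge2$ and $0<\varepsilon<1$, there are $\kappa\in(0,1)$ and a learner with $b=1$, whose memory is one classical bit, such that
\[
f_t(\psi)\le\varepsilon+(1-\kappa)^t
\]
for every target $\psi\in\C^d$, every initial state of the register, and every $t\ge0$.
\end{theorem}

If Bob prepares his dominant strategy at every update, the resulting dynamics are autonomous and uncoupled. They stay at a $2\varepsilon$-equilibrium after a time that depends neither on the game nor on the initial state.

The rule has two ingredients. The first is a lower triangular linear flow that aligns a fixed positive matrix with $P_\phi$, whatever the target. This flow is not physical, since it can increase norms. The second is a diagonal change of scale, which makes the off-diagonal part of a triangular matrix as small as we like. Alice runs the rescaled flow in her strategy register. With a small probability she undoes the scaling by a filter, and her bit records that this has happened.

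\subsection{A triangular flow}

Index the basis by $1,\dots,d$. Put $p_a=|\psi_a|^2$ and $q_a=\sum_{c<a}p_c$, so that $q_1=0$ and $q_{d+1}=1$. On the strategy register and one copy, define
\[
\Gamma=\sum_{c<a}\bigl(\kb ac\otimes\kb ac-\kb aa\otimes\kb cc\bigr).
\]
This operator does not depend on the target. Its average over the copy is
\[
A=\Tr_2[\Gamma(I\otimes P_\psi)]=\sum_{c<a}\phi_a\psi_c\kb ac-\sum_aq_a\kb aa .
\]
For a Hermitian matrix $X$ of positive trace, write $\err(X)=\Tr[\Pi X]/\Tr X$.

\begin{lemma}[The flow finds the conjugate]\label{lem:flow}
Let $0<\delta<1$, $X_0=\sum_k\delta^{-k}\kb kk$, and $\mu=\delta^{d+4}/d$. For every target, the matrix
\[
\widehat X_\psi=\int_0^\infty e^{-\mu s}\,e^{sA}X_0e^{sA^\dagger}\,ds
\]
satisfies $\Tr\widehat X_\psi\ge1/\mu$ and $\err(\widehat X_\psi)\le5\delta$.
\end{lemma}

\begin{proof}
\textbf{Step 1: solve the flow.}
Let $\phi_{\ge k}=\sum_{a\ge k}\phi_a\ket a$. From the formula for $A$,
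\[
A\ket k=-q_{k+1}\ket k+\psi_k\phi_{\ge k},\qquad A\phi_{\ge k}=-q_k\phi_{\ge k}.
\]
Hence
\begin{equation}\label{eq:flow}
u_k:=e^{sA}\ket k=e^{-q_{k+1}s}\ket k+v_k,\qquad
v_k=\psi_k\,e^{-q_ks}\Bigl(\int_0^se^{-p_kx}dx\Bigr)\phi_{\ge k}.
\end{equation}
The $k$-th coordinate of $v_k$ is nonnegative, because $\psi_k\phi_k=p_k$. Therefore $\|v_k\|\le\|u_k\|$. Since $A$ is triangular, the $k$-th coordinate of $u_k$ is $e^{-q_ks}$, so $\|u_k\|\ge e^{-q_ks}$.

\smallskip\noindent\textbf{Step 2: bound the two terms.}
We have $\|\phi_{\ge k}\|^2=\langle\phi,\phi_{\ge k}\rangle=1-q_k$, and so $\|\Pi v_k\|^2=q_k\|v_k\|^2$. Also $\|v_k\|\le se^{-q_ks}$. Treating the cases $q_k\le\delta$ and $q_k>\delta$ separately gives
\[
\|\Pi v_k\|^2\le\delta\|u_k\|^2+s^2e^{-2\delta s}.
\]
The first term in~\eqref{eq:flow} is controlled by the next vector, which has a larger weight in $X_0$. For $k<d$,
\[
\delta^{-k}e^{-2q_{k+1}s}\le\delta\cdot\delta^{-(k+1)}\|u_{k+1}\|^2 ,
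\]
and for $k=d$ the left side is $\delta^{-d}e^{-2s}$.

\smallskip\noindent\textbf{Step 3: sum and integrate.}
Let $X(s)=e^{sA}X_0e^{sA^\dagger}=\sum_k\delta^{-k}\kb{u_k}{u_k}$. Using $\|\Pi u_k\|^2\le2e^{-2q_{k+1}s}+2\|\Pi v_k\|^2$ and Step~2,
\[
\Tr[\Pi X(s)]\le4\delta\Tr X(s)+2\delta^{-d}\bigl(e^{-2s}+d\,s^2e^{-2\delta s}\bigr).
\]
The integral of the last term over $[0,\infty)$ is $\delta^{-d}+\frac d2\delta^{-d-3}\le d\delta^{-d-3}$. Moreover, $\Tr X(s)\ge\|u_1\|^2\ge1$, so $\Tr\widehat X_\psi\ge1/\mu$. Hence $\err(\widehat X_\psi)\le4\delta+\mu d\delta^{-d-3}=5\delta$.
\end{proof}

\subsection{Alice's rule}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
Put $\delta=\varepsilon/7$, and take $X_0$ and $\mu$ from Lemma~\ref{lem:flow}. We choose three further constants $\gamma,\eta,\kappa$ in this order. None depends on the target.

\smallskip\noindent\textbf{Step 1: discretize.}
For $0<\gamma<1$, put $\lambda=1-\mu\gamma$ and
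\[
T_\psi(X)=\Tr_2\bigl[(I+\gamma\Gamma)(X\otimes P_\psi)(I+\gamma\Gamma)^\dagger\bigr].
\]
With $\Lambda_\psi(X)=AX+XA^\dagger$, we have $\gamma^{-1}(\id-\lambda T_\psi)=\mu\id-\Lambda_\psi+O(\gamma)$, uniformly in $\psi$. The eigenvalues of $\Lambda_\psi$ are $-(q_a+q_c)\le0$. So $\mu\id-\Lambda_\psi$ is invertible, and its inverse sends $X_0$ to $\widehat X_\psi$. By compactness of the unit sphere, these inverses are uniformly bounded. Thus, for small $\gamma$, the matrix
\[
Y_\psi=(\id-\lambda T_\psi)^{-1}(X_0)
\]
is defined, and $\gamma Y_\psi\to\widehat X_\psi$ uniformly as $\gamma\to0$. By Lemma~\ref{lem:flow}, we can fix $\gamma$ so that $\Tr Y_\psi>0$ and $\err(Y_\psi)\le6\delta$ for all $\psi$.

\smallskip\noindent\textbf{Step 2: rescale.}
For $0<\eta<1$, put
\[
Z=\sum_a\eta^{d-a}\kb aa,\qquad E=(Z^{-1}\otimes I)(I+\gamma\Gamma)(Z\otimes I).
\]
This conjugation multiplies $\kb ac\otimes\kb ac$ by $\eta^{a-c}$. As $\eta\to0$, the matrix $E$ therefore tends to a diagonal matrix with entries $1$ and $1-\gamma$. Fix $\eta$ so that $\nu:=1-\lambda\|E\|^2>0$. Since $\|Z\|=1$,
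\begin{equation}\label{eq:instrument}
\lambda E^\dagger E+\nu Z^2\otimes I\preceq I .
\end{equation}
Let $\tau=cZ^{-1}X_0Z^{-1}$, with $c>0$ chosen so that $\tau$ is a state.

\smallskip\noindent\textbf{Step 3: the basic rule.}
Alice reads her bit. If it is $1$, she changes nothing. If it is $0$, she measures her strategy and the received copy with three outcomes, which is possible by~\eqref{eq:instrument}.
\begin{itemize}
\item \emph{Continue:} the Kraus operator is $\sqrt\lambda\,E$, and the bit stays $0$.
\item \emph{Commit:} the Kraus operator is $\sqrt\nu\,Z\otimes I$, and the bit becomes $1$.
\item \emph{Restart:} on the remaining outcome she prepares $\tau$, and the bit stays $0$.
\end{itemize}
She then discards the copy.

Start this rule at strategy $\tau$ and bit $0$. The restarts divide the run into independent, identically distributed attempts. The map $\mathcal E(\rho)=\Tr_2[E(\rho\otimes P_\psi)E^\dagger]$ satisfies $Z\mathcal E(\rho)Z=T_\psi(Z\rho Z)$. So the unnormalized strategy committed in one attempt is
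\[
\nu\sum_{n\ge0}\lambda^nZ\mathcal E^n(\tau)Z=\nu c\sum_{n\ge0}\lambda^nT_\psi^n(X_0)=\nu c\,Y_\psi ,
\]
where the series converges because $\lambda\|E\|^2<1$. In each round with bit $0$, Alice commits with probability at least $\alpha=\nu\eta^{2(d-1)}$. Hence she commits almost surely, and her limiting strategy is $Y_\psi/\Tr Y_\psi$. The part of her state committed by time $s$ increases to this limit in the semidefinite order, and the rest has trace at most $(1-\alpha)^s$. Her error at time $s$ is therefore at most $6\delta+(1-\alpha)^s$.

\smallskip\noindent\textbf{Step 4: forget the initial state.}
Put $\kappa=\delta\alpha$. In the final rule, in each round Alice resets her register to strategy $\tau$ and bit $0$ with probability $\kappa$, and otherwise applies the basic rule. Conditioning on the time since the last reset gives
\[
f_t(\psi)\le(1-\kappa)^t+\sum_{s<t}\kappa(1-\kappa)^s\bigl(6\delta+(1-\alpha)^s\bigr)
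\le(1-\kappa)^t+6\delta+\frac\kappa\alpha=(1-\kappa)^t+\varepsilon .\qedhere
\]
\end{proof}

\subsection{The bit cannot be removed}

The next result is a robust counterpart, for the family of all targets, of the memoryless impossibility in~\cite[Theorem~4.2]{VX}.

\begin{theorem}[Memoryless rules have constant error]\label{thm:nobit}
For all $d\ge2$ and $b\ge1$ there is $\varepsilon_0>0$ such that every memoryless learner has a target with $\limsup_tf_t(\psi)>\varepsilon_0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: a norm comparison.}
Consider the finite-dimensional space of traceless $d\times d$ matrix polynomials $K(\psi)$ that are homogeneous of degree $b$. Suppose that $\Pi K(\psi)P_\phi=0$ for all targets. Then the polynomial $K(\psi)\chi\wedge\chi$ in $(\psi,\chi)$ vanishes whenever $\chi=\cpsi$, and hence identically. So every $K(\psi)$ is scalar, and $K=0$. By equivalence of norms there is $c_0=c_0(d,b)>0$ with
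\begin{equation}\label{eq:norms}
\int\|\Pi K(\psi)P_\phi\|_2^2\,d\psi\ge c_0\int\|K(\psi)\|_2^2\,d\psi
\end{equation}
on this space, where $d\psi$ is the uniform measure. Fix $\varepsilon_0\in(0,\frac12)$ so that $\zeta=\varepsilon_0/(1-\varepsilon_0)$ satisfies $9\zeta<c_0$.

\smallskip\noindent\textbf{Step 2: balance at a stationary state.}
Suppose that $\limsup_tf_t(\psi)\le\varepsilon_0$ for all $\psi$. Fix $\psi$ and write $K_i=K_i(\psi)$. Averaging the trajectory gives a stationary state $\rho$ with $\Tr[\Pi\rho]\le\varepsilon_0$. Let $u$ be a unit eigenvector for its largest eigenvalue $\lambda_1\ge1-\varepsilon_0$, and put $\rho'=\rho-\lambda_1P_u$. Then $\|P_u-P_\phi\|^2=\Tr[\Pi P_u]\le\zeta$. The identities $\bra uF_\psi(\rho)\ket u=\lambda_1$ and $\sum_i\|K_iu\|^2=1$ give
\[
\lambda_1\sum_i\|(I-P_u)K_iP_u\|_2^2=\sum_i\bra uK_i\rho'K_i^\dagger\ket u .
\]
Since $\rho'u=0$, neither side changes when $K_i$ is replaced by its traceless part $\widetilde K_i$. As $\Tr\rho'\le\varepsilon_0$, we get $\sum_i\|(I-P_u)\widetilde K_iP_u\|_2^2\le\zeta\sum_i\|\widetilde K_i\|_2^2$. Replacing $P_u$ by $P_\phi$ changes the $i$-th matrix on the left by at most $2\sqrt\zeta\,\|\widetilde K_i\|_2$. By the triangle inequality,
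\[
\sum_i\|\Pi\widetilde K_iP_\phi\|_2^2\le9\zeta\sum_i\|\widetilde K_i\|_2^2 .
\]

\smallskip\noindent\textbf{Step 3: the contradiction.}
Integrating over $\psi$ and comparing with~\eqref{eq:norms} shows that every $\widetilde K_i$ vanishes identically. Thus $F_\psi=\id$ for all $\psi$, and Alice always plays $\Psi_0$. Her error is then at least $\frac12$ on one of any two orthogonal targets.
\end{proof}

\subsection{Fast convergence with one qubit}

For qubit targets and $b=1$, the universal-NOT bound implies that the average of $f_t$ over the Bloch sphere is at least $1/(t+2)$, whatever the memory~\cite{BHW}, \cite[Section~6.3]{VX}. A single memory qubit comes within a logarithmic factor of this speed.

\begin{theorem}[One qubit is fast]\label{thm:fast}
For each $d$ there is a constant $C_d$ with the following property. For every $0<\varepsilon<\frac12$, some learner with $b=1$ and memory $\C^2$ has $f_t(\psi)\le\varepsilon$ for all targets, all initial states, and all $t\ge C_d\,\varepsilon^{-1}\log\varepsilon^{-1}$. If the update channel may depend on $t$, the same register achieves $f_t(\psi)\le C_d/t$ for all $t\ge1$.
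\end{theorem}

\begin{proof}
Fix a step size $\theta\in(0,1)$. Alice applies $\exp(-i\theta(I-R_A)\otimes\sigma_x)$, where her payoff observable $R_A$ acts on her strategy and the copy, and the Pauli matrix $\sigma_x$ acts on the memory. She discards the copy. Then, with probability $\theta$, she measures the memory in the basis $\ket0,\ket1$, and on outcome $1$ she resets the register to $(I/d)\otimes\kb00$.

Since $\Tr_2[(I-R_A)(I\otimes P_\psi)]=\Pi$, the first operation maps the register state $\omega$ to $\omega-i\theta[\Pi\otimes\sigma_x,\omega]+O_d(\theta^2)$. Let $x_t\in\mathbb R^4$ list the expectations at time $t$ of
\[
\Pi\otimes\kb00,\qquad\Pi\otimes\kb11,\qquad\Pi\otimes\sigma_y,\qquad P_\phi\otimes\kb11 .
\]
The error $f_t$ is the sum of the first two. Using $i[\sigma_x,\kb00]=\sigma_y$ and $i[\sigma_x,\sigma_y]=-2\sigma_z$, we obtain, uniformly in the target and the state,
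\[
x_{t+1}=(I+\theta Q)x_t+O_d(\theta^2),\qquad
Q=\begin{pmatrix}0&1-\frac1d&1&1-\frac1d\\0&-1&-1&0\\-2&2&-1&0\\0&0&0&-1\end{pmatrix}.
\]
The characteristic polynomial of $Q$ is $(z+1)(z^3+2z^2+5z+2/d)$. Its roots have negative real parts by the Routh--Hurwitz criterion, since $2\cdot5>2/d>0$. By Lyapunov's theorem there are a norm $|\cdot|$ and constants $a,C>0$, depending only on $d$, such that for all small $\theta$,
\[
|x_{t+1}|\le(1-a\theta)|x_t|+C\theta^2 .
\]
Thus $|x_t|\le e^{-a\theta t}|x_0|+C\theta/a$. Taking $\theta$ to be a small multiple of $\varepsilon$ proves the first claim. For the second, use $\theta_t=2/(a(t+t_0))$ with $t_0$ large. Induction then gives $|x_t|\le C'/(t+t_0)$ with $C'=\max\{t_0|x_0|,\,4C/a^2\}$.
\end{proof}

The second claim shows that the exact barrier depends on autonomy. With an external clock and one memory qubit, Alice learns the whole Bloch sphere at the optimal rate $\Theta(1/t)$.

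\section{Conclusion and Future Directions}\label{sec:conclusion}

Against a stationary pure opponent, finite memory reaches exactly the pure responses given by polynomial lists. For qubit conjugation games, this means one circle and finitely many other targets. Once any positive error is allowed, a single classical bit is enough for all targets. Two quantitative questions remain.

\paragraph{The exact memory of a finite family.}
For fixed $b$ and $L$ qubit targets in general position, the least register dimension lies between $\Omega(L^{1/3})$ and $2L$. We have therefore determined the number of qubits only up to a constant factor. Can a quantum register of dimension $o(L)$ learn such a family?

\paragraph{Speed with classical memory.}
The one-bit rule relies on a very rare outcome, while the one-qubit rule does not. It would be interesting to know the least time in which one classical bit reaches error $\varepsilon$, and whether coherence in the memory is necessary for a time close to $1/\varepsilon$.

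\end{document}
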